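# Optimal Rates for Data-Driven Minimization of $L_1$ Distance for Smooth Univariate Densities

Claude

*Autonomous unpublished manuscript*

Hall and Wand showed that a plug-in window asymptotically minimizes the mean $L_1$ distance of a kernel density estimator. We determine how fast the relative excess distance of a data-driven window can tend to zero. The kernel is of order $p$, compactly supported, piecewise smooth and nowhere flat. The density is univariate, is sufficiently smooth relative to its height, and has monotone tails decreasing faster than $x^{-2}$. The answer depends on the length $\ell_n$ of the set where the density exceeds $n^{-2p/(2p+1)}$. In the local minimax sense, no window has mean excess of smaller order than $\ell_n/n$. Hence the order $1/n$, which corresponds to the root-$n$ windows of the $L_2$ theory, is unattainable whenever the support is unbounded. We construct a window which keeps the guarantees of Hall and Wand and attains the order $\ell_n/n$ for light tails, with a constant that approaches the best possible one as more derivatives are used. For polynomial tails and a kernel with a smooth peak, the optimal order is $\ell_n(\log n)/n$, and the same window attains it.

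*Key words and phrases:* bandwidth selection, information bound, kernel estimator, $L_1$ distance, local minimax risk.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathbb R$, and put
$$\hat f(x|h)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{x-X_j}{h}\Big),\qquad \hat J(h)=\int|\hat f(\cdot|h)-f|,\qquad J(h)=E\hat J(h).$$
Building on Devroye and Györfi [5], Hall and Wand [12] found a first-order formula for $J$. By minimizing an estimate of it they obtained a window $\check h$ for which
$$J(\check h)/\inf_hJ(h)\to1\quad\text{and}\quad \hat J(\check h)/\inf_h\hat J(h)\to1\qquad\text{almost surely.}\tag{1.1}$$
This does not say how close to one the ratios can be made. We answer that question for the first ratio. Define the *excess* of a window $h$, and the *regret* of a data-driven window $\bar h$, by
$$\mathcal E_n(h,f)=J(h)/\inf_{h'>0}J(h')-1,\qquad \mathcal R_n(\bar h,f)=E\,\mathcal E_n(\bar h,f).$$
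Under the conditions on $K$ and $f$ stated in Section 2, and with $\ell_n$ as above, we prove the following.

(i) We expand $J$ accurately enough to locate its minimizer with relative error $o(n^{-1/2})$. The expansion needs a compound Poisson term, contributed by the region where a window holds only a few observations (Section 2).

(ii) Minimizing an estimate of this expansion gives a window $\hat h$ with regret $O(\ell_n/n)$ for light tails and $O(\ell_n\log n/n)$ in general. It also satisfies (1.1) for every density covered by [12] (Section 3).

(iii) The local minimax regret is at least of order $\ell_n/n$. For light tails we obtain an explicit constant, which $\hat h$ attains up to a factor $1+O(s^{-1/2})$ when $s$ derivatives are used. For polynomial tails and a kernel with a smooth peak, the extra logarithm in (ii) is necessary (Section 3). With the Bartlett–Epanechnikov kernel, for instance, the optimal order is $n^{-1}(\log n)^{1/2}$ at a Normal density and $n^{-4/5}\log n$ at Student's $t_3$ (Section 4).

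The proofs are in Section 5. The closest earlier work is [12], which mentions informally the relative rate $n^{-2/9}$ for its window when $p=2$. Multivariate first-order results are due to Holmström and Klemelä [13]. Devroye's double kernel method [4] comes within a factor close to one of the optimum for smooth densities with small tails. Devroye and Lugosi [6, 7] achieve the factor three for all densities. These are first-order results, and we have not found a rate-optimal window or an information bound for $L_1$ loss in the literature.

For $L_2$ loss the corresponding theory is classical. Hall, Sheather, Jones and Marron [11] constructed a root-$n$ window, Hall and Marron [10] proved lower bounds, and Fan and Marron [8] found the best constant, which is finite for both Normal and Student densities. From [11] we take the idea of plugging into a higher-order expansion. From [8] we take that of treating the optimal window as a functional with an information bound. Linearization of integral functionals is standard; see [3], and see [2] for densities not bounded away from zero.

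We write $\phi,\Phi$ for the standard Normal density and distribution function, and $\Psi(b,\sigma)=E|b+\sigma Z|$ with $Z$ standard Normal. Put $\langle x\rangle=(1+x^2)^{1/2}$ and $D=\langle x\rangle\,d/dx$, so that $D$ is differentiation with respect to $\operatorname{arsinh}x$. For a kernel $L$, put $L_\eta=\eta^{-1}L(\cdot/\eta)$.

## 2. Higher-Order Minimization of $L_1$ Distance

Define
$$\kappa_j=\frac1{j!}\int(-u)^jK(u)\,du,\qquad \nu_j=\frac1{j!}\int(-u)^jK(u)^2\,du,\qquad c_3=\int K^3 .$$
The following condition is assumed throughout.

**(K)** $K$ vanishes outside $[-1,1]$ and has order $p\ge1$; that is, $\kappa_0=1$, $\kappa_j=0$ for $0<j<p$, and $\kappa_p\ne0$. Moreover $[-1,1]$ is a finite union of closed intervals on each of which $K$ is $C^2$ with $|K'|+|K''|>0$.

The Bartlett–Epanechnikov, biweight and triangular kernels satisfy (K). The uniform and Normal kernels do not.

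Set
$$a=n^{-1/(2p+1)},\qquad m=na=a^{-2p},\qquad h=ae^\theta,\qquad R_n(\theta)=m^{1/2}J(ae^\theta).$$
In this notation, Theorem 2.1 of [12] says that $R_n$ converges locally uniformly to
$$\lambda(\theta)=\lambda(\theta;f)=\int\Psi(b,\sigma),\qquad b=\kappa_pe^{p\theta}f^{(p)},\quad \sigma=(\nu_0e^{-\theta}f)^{1/2},$$
and that $\inf R_n\to\inf\lambda$. With $z=b/\sigma$ and $Q(z)=pz\{2\Phi(z)-1\}-\phi(z)$, differentiation gives
$$\lambda'=\int\sigma Q(z),\qquad \lambda''=\int\sigma\big[p^2z\{2\Phi(z)-1\}+\tfrac12\{1+(2p+1)^2z^2\}\phi(z)\big]\ge\tfrac14\lambda .\tag{2.1}$$
Let $\theta^*$ be the minimizer of $\lambda$, and put $\lambda_*=\lambda(\theta^*)$ and $\lambda_*''=\lambda''(\theta^*)$.

For an integer $s$ and $B\ge1$, let $\mathcal F(s,B)$ be the class of densities $f\in C^s(\mathbb R)$ for which $\{f>0\}$ is an interval and

- **(F1)** $|D^jf|\le Bf^{1-j/s}$ for $1\le j\le s$;
- **(F2)** $f(x)\le B\langle x\rangle^{-2-1/B}$;
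- **(F3)** $|Df|\ge(2+1/B)f$ wherever $f\le1/B$.

Condition (F1) is a weighted form of the flatness condition of Ray and Schmidt-Hieber [15]. Condition (F2) plays the role of the moment condition in [12], and (F3) excludes plateaus in the tails. We always assume $s\ge s_0(p)$, where $s_0(p)$ is a large constant depending only on $p$. We have not tried to minimize it.

Our expansion has two ingredients. The first describes the error of the estimator at a locally constant density. Let $S_j=K(U_1)+\dots+K(U_j)$, where the $U_i$ are independent and uniform on $[-1,1]$. Let $N$ be an independent Poisson variable with mean $2\mu$, and define
$$G(\mu)=E|S_N-\mu|,\qquad H(y)=e^{-y}G(e^y).$$
The second derivative of $H$ may be unbounded, so we smooth it. Fix a symmetric $C^\infty$ kernel $L$, supported in $[-1,1]$, with
$$\int L=1,\qquad \int u^jL(u)\,du=0\quad(0<j<s),\qquad \int|L|\le2 .$$
To obtain one, take a smooth density concentrated near zero and cancel its small moments by a small combination of fixed smooth functions. Put
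$$\eta=n^{-20/s},\qquad g=\eta^3,\qquad \tau=(ng^2)^{-1},\qquad H_\eta=H*L_\eta .$$

The second ingredient corrects for the variation of $f$ across a window and for the fixed sample size. Put
$$b_a=\sum_{j=p}^{2p}\kappa_ja^{j-p}e^{j\theta}f^{(j)},\qquad \sigma_a^2=\sum_{j=0}^p\nu_ja^je^{(j-1)\theta}f^{(j)}-af^2,\qquad z_a=b_a/\sigma_a,$$
$$F_a=\Psi(b_a,\sigma_a)-\Psi(0,\sigma)-\frac{c_3a^pe^{-\theta}}{3\nu_0}\,z_a\phi(z_a).$$
At $a=0$ this reduces to $F_0=\Psi(b,\sigma)-\Psi(0,\sigma)$. Our approximation to $R_n$ is
$$\Lambda_n(\theta;f)=\int_{\langle x\rangle f\ge\tau}\big\{m^{1/2}fH_\eta(\theta+\log mf)+F_a\big\}\,dx .\tag{2.2}$$
Primes on $\Lambda_n$ denote derivatives in $\theta$.

**Theorem 2.1.** *Assume (K) and $s\ge s_0(p)$. There is $c>0$ such that the following statements hold uniformly in $f\in\mathcal F(s,B)$. For $\theta,\theta'$ in any compact set and $i=0,1,2$,*
$$R_n(\theta)-R_n(\theta')=\Lambda_n(\theta;f)-\Lambda_n(\theta';f)+O\big(n^{-1/2}a^{1/4}|\theta-\theta'|+n^{-2}\big),\tag{2.3}$$
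$$|R_n(\theta)-\lambda(\theta)|+|\Lambda_n^{(i)}(\theta;f)-\lambda^{(i)}(\theta)|=O(n^{-c}).\tag{2.4}$$
*The equation $\Lambda_n'(\theta;f)=0$ has a root $\theta_n=\theta_n(f)=\theta^*+O(n^{-c})$. Uniformly in $|\theta-\theta_n|\le2/\log n$,*
$$\mathcal E_n(ae^\theta,f)=\Big\{\frac{\lambda_*''}{2\lambda_*}+o(1)\Big\}(\theta-\theta_n)^2+o(n^{-1}),\tag{2.5}$$
*and uniformly in $\theta\in\mathbb R$,*
$$\mathcal E_n(ae^\theta,f)\ge c\min\{(\theta-\theta_n)^2,1\}-o(n^{-1}).\tag{2.6}$$

Thus any minimizer of $J$ equals $ae^{\theta_n}\{1+o(n^{-1/2})\}$. An excess of order $1/n$ corresponds to a relative error of order $n^{-1/2}$ in the window.

## 3. Optimal Adaptive Minimization of $L_1$ Distance

Our window is computed in two steps. First let $\check f$ be the kernel estimator with window $h_1=n^{-1/(2p+3)}$ whose kernel is a fixed $C^\infty$ density supported in $[-1,1]$. Let $\check\theta$ minimize $\lambda(\theta;\check f)$. Then $\check h=ae^{\check\theta}$ is an instance of the Hall–Wand window.

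Next form the transformed kernel estimator
$$\tilde f(x)=\frac1{n\langle x\rangle}\sum_{j=1}^nL_g(\operatorname{arsinh}x-\operatorname{arsinh}X_j).$$
Let $\hat\theta$ be the smallest minimizer of $\Lambda_n(\theta;\tilde f)$ over $|\theta-\check\theta|\le1/\log n$, and put $\hat h=ae^{\hat\theta}$. If the criterion is undefined because some value of $\sigma_a^2$ is not positive, take $\hat\theta=\check\theta$. The construction uses $s$ but not $B$.

The accuracy of $\hat h$ is governed by the derivative of the functional $f\mapsto\lambda'(\theta;f)$. By (2.1), this derivative is represented on $\{f>0\}$ by
$$I^*=\frac{\sigma}{2f}\{Q(z)-zQ'(z)\}+(-1)^p\kappa_pe^{p\theta}\frac{d^p}{dx^p}Q'(z),\qquad\theta=\theta^*.\tag{3.1}$$
Up to a bounded term, $I^*$ equals $-\gamma f^{-1/2}$, where $\gamma^2=\nu_0e^{-\theta^*}/(8\pi)$. Consequently $I^*(X_1)$ has infinite variance when the support is unbounded. This is why the $L_1$ and $L_2$ theories differ.

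Let $\ell(t)$ be the length of $\{f>t\}$, and define
$$\ell_n=\ell(1/m),\qquad V_n=\operatorname{var}\big[I^*(X_1)1\{f(X_1)>1/m\}\big],\qquad r_n=r_n(f)=\frac{V_n}{2n\lambda_*\lambda_*''}.$$
We shall see that
$$V_n=\gamma^2\ell_n+O(1),\qquad r_n\asymp\ell_n/n.\tag{3.2}$$
To measure the region where $f$ is comparable to $1/m$, put
$$\rho(t)=-t\ell'(t),\qquad w_n=\sup_{0<t\le m^{-1/2}}\rho(t)\min\{(mt)^{1/2},(mt)^{-1/2}\}.$$
Say that $f$ has *light tails* if, for some $c>0$, $|D\log f|\ge c\log(1/f)$ wherever $0<f\le c$. Say that it has *polynomial tails* if $D\log f$ is bounded. Lemma 5.1 gives $w_n=O(\ell_n)$ in general, and $w_n=O(\ell_n/\log n)$ for light tails.

**Theorem 3.1.** *Assume (K) and $s\ge s_0(p)$.*

*(a) Suppose that $K$ is Hölder continuous, $f$ is bounded, $f^{(p)}$ is bounded, continuous and integrable, and $E|X_1|^{1+\varepsilon}<\infty$ for some $\varepsilon>0$. Then (1.1) holds with $\hat h$ in place of $\check h$.*

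*(b) There is a constant $C_K$, depending only on $K$, such that uniformly in $f\in\mathcal F(s,B)$,*
$$\bigg|\Big\{\frac{\mathcal R_n(\hat h,f)}{r_n}\Big\}^{1/2}-1\bigg|\le C_Ke^{|\theta^*|}\Big(\frac{w_n\log n}{sV_n}\Big)^{1/2}+o(1).\tag{3.3}$$
*In particular, $\mathcal R_n(\hat h,f)=O\{(\ell_n+w_n\log n)/n\}$.*

A lower bound must involve more than one density, because a deterministic window can be optimal at any given one. For $f\in\mathcal F(s,B)$, define the shrinking neighbourhood and the local minimax regret by
$$\mathcal N_n=\{fe^u\in\mathcal F(s,2B):|u|+|Du|\le a^{1/8}\},\qquad \mathcal M_n=\inf_{\bar h}\sup_{f_1\in\mathcal N_n}\mathcal R_n(\bar h,f_1).$$
The infimum is over all data-driven windows.

**Theorem 3.2.** *Assume (K) and $s\ge s_0(p)$, and fix $f\in\mathcal F(s,B)$.*

*(a) We have $\liminf n\mathcal M_n/\ell_n>0$. In particular, $n\mathcal M_n\to\infty$ if the support of $f$ is unbounded.*

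*(b) If $\ell(2t)/\ell(t)\to1$ as $t\to0$, as happens for bounded support and for light tails, then $\liminf\mathcal M_n/r_n\ge1$.*

*(c) If $f$ has polynomial tails and $K'(u_0)=0<K(u_0)$ for some $u_0$, then $\liminf n\mathcal M_n/(\ell_n\log n)>0$.*

The two theorems combine as follows.

**Corollary 3.3.** *Assume (K). In (a) and (b), let $f\in\mathcal F(s,B)$ with $s\ge s_0(p)$, and put $\hat{\mathcal M}_n=\sup_{f_1\in\mathcal N_n}\mathcal R_n(\hat h,f_1)$.*

*(a) If $f$ has light tails, then with $C(f,K)$ independent of $s$ and $B$,*
$$1\le\liminf\mathcal M_n/r_n\le\limsup\hat{\mathcal M}_n/r_n\le1+C(f,K)s^{-1/2}.$$

*(b) Under the conditions of Theorem 3.2(c), $\mathcal M_n\asymp\hat{\mathcal M}_n\asymp\ell_n(\log n)/n$.*

*(c) For any sequence $(B_s)$ there is a sequence $s_n\to\infty$ such that the window built with $s=s_n$ satisfies $\mathcal R_n(\hat h,f)\sim r_n$ for every light-tailed $f$ which belongs to $\mathcal F(s,B_s)$ for all large $s$.*

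These rates concern the mean distance $J$. For the raw distance $\hat J$ we claim only Theorem 3.1(a).

## 4. Examples

Take the Bartlett–Epanechnikov kernel, so that $p=2$, $m=n^{4/5}$, $\nu_0=3/5$ and $K'(0)=0<K(0)$. Direct differentiation shows that each density in Table 4.1 belongs to $\mathcal F(s,B)$ for every $s$ and a suitable $B$. The first three have light tails and the last has polynomial tails.

**Table 4.1.** Order of the local minimax regret, attained by $\hat h$.

| Density | $\ell_n$ | Order of $\mathcal M_n$ |
|---|---|---|
| $C\exp\{-1/(1-x^2)\}$ on $(-1,1)$ | $\to2$ | $n^{-1}$ |
| Standard Normal | $\sim(\frac{32}5\log n)^{1/2}$ | $n^{-1}(\log n)^{1/2}$ |
| Standard logistic | $\sim\frac85\log n$ | $n^{-1}\log n$ |
| Student's $t_q$, $q>1$ | $\asymp n^{4/(5q+5)}$ | $n^{-1+4/(5q+5)}\log n$ |

Finite Normal mixtures, which are the examples studied in [12], have the same order as the Normal density. For the standard Normal density, (3.2) gives
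$$r_n\sim\frac{3e^{-\theta^*}}{80\pi\lambda_*\lambda_*''}\,\frac{(\frac{32}5\log n)^{1/2}}{n}.$$
The values computed in [12] are $e^{\theta^*}\approx2.279$ and $\lambda_*\approx1.022$. Hall and Wand observed that the $L_1$- and $L_2$-optimal windows nearly coincide for this density. Nevertheless, the second can be estimated with relative error $n^{-1/2}$, whereas the optimal regret for the first corresponds to relative error $n^{-1/2}(\log n)^{1/4}$.

## 5. Proofs

Unless stated otherwise, $C$ and $c$ are positive constants depending only on $K,s,B$, the auxiliary kernels and a compact range for $\theta$. Estimates are uniform over $\mathcal F(s,B)$, and $n$ is large. Constants written $C_K$ depend only on $K$.

We write $u\preceq v$ if $|u|\le Cn^{\alpha/s}v$ with $\alpha$ depending only on $p$. Thus $\log n$, $\eta^{-1}$, $g^{-1}$ and $n\tau$ are all $\preceq1$. Only finitely many exponents $\alpha$ occur, and $s_0(p)$ is chosen so large that $n^{\alpha/s}\le a^{1/16}$ for all of them. We often use
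$$m^{1/2}/n=a^{p+1}=n^{-1/2}a^{1/2}.$$
Let $\chi$ be a smooth nondecreasing function equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Condition (F1) implies
$$|f^{(j)}|\le C\langle x\rangle^{-j}f^{1-j/s},\qquad |f(x)^{1/s}-f(x')^{1/s}|\le C|\operatorname{arsinh}x-\operatorname{arsinh}x'|.\tag{5.1}$$

Four lemmas prepare for Theorem 2.1.

**Lemma 5.1.** *For $0<t'\le t\le1/(2B)$, the set $\{f>t\}$ is an interval $(x_-,x_+)$, and*
$$c\le\ell(t)\asymp\langle x_-\rangle+\langle x_+\rangle\le Ct^{-1/2+c},\qquad \ell(t')\le C(t/t')^{1/2}\ell(t),\qquad\int_{f\le t}f^{1/2}\le Ct^c,$$
$$\rho(t)=\sum_\pm\frac{\langle x_\pm\rangle}{|D\log f(x_\pm)|},\qquad \Big|\Big(t\frac d{dt}\Big)^j\rho(t)\Big|\le C\ell(t)t^{-2j/s}\quad(0\le j<s).$$

*Proof.* By (F3), $f$ has no critical value in $(0,1/B]$. Hence $\max f>1/B$ and $\{f>t\}$ is an interval. It contains a mode, which lies in $[-B,B]$ by (F2), and its length is at least $c$ because $|f'|\le C$. These facts and (F2) give the first and third estimates. The second follows by integrating $|D\log f|\ge2$ along each tail.

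The formula for $\rho$ comes from implicit differentiation. On a tail, $t\,d/dt=(D\log f)^{-1}D$, while $|D\log f|\ge2$ and $|D^i\log f|\le Cf^{-i/s}$. After $j$ differentiations, each term is therefore at most $C\langle x_\pm\rangle\prod_l|D^{i_l+1}\log f|$, with $i_l\ge1$ and $\sum i_l\le j$. This gives the last bound. ∎

Accordingly $\int u(f(x))\,dx=\int u(t)\rho(t)\,dt/t$ for $u$ supported in $(0,1/(2B)]$.

**Lemma 5.2.** *The function $H$ is bounded and $C^1$, and $H'$ is locally absolutely continuous.*

*(a) There are finitely many points $y_i$ such that, on every half-line $y\le y_0$,*
$$|H'(y)|\le Ce^y,\qquad|H''(y)|\le Ce^y\Big(1+\sum_i|y-y_i|^{-1/2}\Big),$$
*with $C$ depending only on $K$ and $y_0$.*

*(b) For each $j$, $H$ is $C^j$ for large $y$, and there*
$$H^{(j)}(y)=(-\tfrac12)^j\psi_0e^{-y/2}+O(e^{-y}),\qquad\psi_0=(2\nu_0/\pi)^{1/2}.$$

*(c) If $K'(u_0)=0<K(u_0)$, then $H''(y)\ge c|y-y_1|^{-1/2}-C$ on a one-sided neighbourhood of $y_1=\log K(u_0)$.*

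*Proof.* Split $[-1,1]$ into finitely many closed intervals on which $K$ is $C^2$ and either $|K'|\ge c$ or $|K''|\ge c$. Near a zero $u_0$ of $K'$ we have $|K'(u)|\asymp|K(u)-K(u_0)|^{1/2}$. So $K(U_1)$ has a compactly supported density $k(t)\le C\sum|t-t_i|^{-1/2}$, for finitely many $t_i$. The convolution $k*k$ has at worst finitely many logarithmic singularities. Since $k\in L^{3/2}$, Young's inequality bounds $k^{*j}$ uniformly in $j\ge3$.

With $\mu=e^y$ and $g_j(\mu)=E|S_j-\mu|$,
$$H(y)=e^{-2\mu}\Big\{1+\sum_{j\ge1}\frac{2^j\mu^{j-1}}{j!}g_j(\mu)\Big\},\qquad g_j\le Cj+\mu,\quad|g_j'|\le1,\quad g_j''=2k^{*j}\ge0.$$
Termwise differentiation gives the stated regularity and (a). It also gives (c), because the unbounded terms are nonnegative and $k(t)\ge c|t-K(u_0)|^{-1/2}$ on one side of $K(u_0)$. Clearly $H\le1+\int|K|$.

For (b), put $\varphi(t)=\int_{-1}^1e^{itK(u)}du$ and $\omega(t)=\varphi(t)-2-it$. Then $S_N-\mu$ has characteristic function $e^{\mu\omega}$. Van der Corput's lemma [16, Chap. VIII] where $|K''|\ge c$, and integration by parts where $|K'|\ge c$, give $|\varphi(t)|\le C|t|^{-1/2}$. As $K(U_1)$ has a density, $\sup_{|t|\ge1}|\varphi|<2$, and
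$$\operatorname{Re}\omega(t)\le-c\min(t^2,1),\qquad\omega(t)=-\tfrac12\nu_0t^2-\tfrac i6c_3t^3+O(t^4).\tag{5.2}$$
We use the identity (cf. [1])
$$|w|=\pi^{-1}\int(1-\cos tw)\,t^{-2}\,dt.\tag{5.3}$$

Fix $j\ge1$ and let $\mu>2j\sup|K|$. Call a term negligible if it and its first $j$ derivatives in $\mu$ are $O(e^{-c\mu})$. On $\{N<2j\}$ we have $|S_N-\mu|=\mu-S_N$, so this event makes a negligible contribution to $G$.

On its complement apply (5.3), with
$$q(t)=E\{e^{it(S_N-\mu)};N\ge2j\}=e^{-2\mu-it\mu}\sum_{l\ge2j}\{\mu\varphi(t)\}^l/l!.$$
For $|t|\ge1$, the derivatives of $q$ in $\mu$ up to order $j$ are at most $Ce^{-c\mu}|t|^j|\varphi(t)|^{2j}\le Ce^{-c\mu}$. For $|t|\le1$, restoring the terms with $l<2j$ has a negligible effect. Up to negligible terms, therefore,
$$G(\mu)=\frac2\pi+\frac1\pi\int_{-1}^1\operatorname{Re}(1-e^{\mu\omega(t)})\,t^{-2}\,dt .$$
By (5.2), any power of $\mu\partial_\mu$ applied to $e^{\mu\omega}-e^{-\nu_0\mu t^2/2}$ gives $O(\mu|t|^3e^{-c\mu t^2})$ for $|t|\le1$. Hence $(\mu\partial_\mu)^lG=2^{-l}\psi_0\mu^{1/2}+O(1)$ for $l\le j$, which proves (b). ∎

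Let $Y$ be a bounded interval, depending only on $K$, which contains every $[y_i-2,y_i+2]$. For $y\notin Y$ and $i=0,1,2$, Lemma 5.2 gives
$$H_\eta^{(i)}(y)=(-\tfrac12)^i\psi_0e^{-y/2}\{1+O(\eta)\}+O(e^{-y}),\qquad|H_\eta'(y)|+|H_\eta''(y)|\le Ce^y.\tag{5.4}$$
We also have
$$|H_\eta^{(j)}(y)|\le C\eta^{1-j}\min(e^y,e^{-y/2})\qquad(y\in\mathbb R,\ 1\le j\le4),\tag{5.5}$$
$$\int_Y|H_\eta''|\le C,\qquad\int_Y(H_\eta'')^2\le C_K\log(1/\eta)+C.\tag{5.6}$$
For the last bound, note that $|H_\eta''|\le C\eta^{-1/2}$ within $2\eta$ of a point $y_i$. Elsewhere in $Y$ we have $|H_\eta''|\le C_K(1+\sum|y-y_i|^{-1/2})$, because $\int|L|\le2$.

**Lemma 5.3.** *If $f(x)\ge n^{-6}$, then*
$$m^{1/2}E|\hat f(x|ae^\theta)-f(x)|=m^{1/2}fH(\theta+\log mf)+F_a+e_n(\theta,x)+O(n^{-6}),$$
*where $|e_n|+|\partial_\theta e_n|\preceq a^{p+1}\langle x\rangle^{-1}$.*

*Proof.* Put
$$\mu=nhf(x),\quad\epsilon=a/\langle x\rangle,\quad W=nh\{\hat f(x|h)-f(x)\},\quad v(u)=f(x-hu)/f(x)-1.$$
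The left side of the assertion is $m^{-1/2}e^{-\theta}E|W|$. So we may discard terms of $E|W|$ which, together with their $\theta$-derivatives, are $\preceq\epsilon$. Note that $\partial_\theta\mu=\mu$. By (5.1) and (F2),
$$|v|+|\partial_\theta v|\preceq\epsilon\ \text{ on }[-1,1],\qquad\mu/n\le C\epsilon,\qquad\mu^{1/2}\epsilon^p\le C.$$

With $\zeta(t)=(\mu/n)\int(e^{itK}-1)(1+v)$, we have $Ee^{itW}=(1+\zeta)^ne^{-it\mu}=e^{\mu\omega+\Delta}$, where
$$\Delta(t)=\mu\int(e^{itK}-1)v+n\{\log(1+\zeta)-\zeta\}.$$
The function $\Delta$, its first three $t$-derivatives, and their $\theta$-derivatives are $\preceq\mu\epsilon$, uniformly in $t$. The quadratic Taylor polynomial of $\Delta$ is $\Delta^0=i\Delta_1t-\frac12\Delta_2t^2$, where
$$\Delta_1=\mu\int Kv,\qquad\Delta_2=\mu\int K^2v-\frac{\mu^2}n\Big(1+\int Kv\Big)^2.$$
Since $K$ has order $p$, we also have $|\Delta_1|+|\partial_\theta\Delta_1|\preceq\mu\epsilon^p\le C\mu^{1/2}$. By (5.3),
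$$E|W|-G(\mu)=\pi^{-1}\int\operatorname{Re}\{e^{\mu\omega}(1-e^\Delta)\}\,t^{-2}\,dt.$$

The range $|t|>n^6$ contributes $O(n^{-6})$. On $1\le|t|\le n^6$, (5.2) shows that the integrand and its $\theta$-derivative are $\preceq\epsilon\mu e^{-c\mu}(1+\mu|t|)t^{-2}$. The integral of this bound is $\preceq\epsilon$.

In the remaining integral make three changes in turn:

1. replace $\Delta$ by $\Delta^0$, using $\Delta-\Delta^0\preceq\mu\epsilon|t|^3$;
2. replace $e^{\mu\omega}$ by $e^{-\nu_0\mu t^2/2}(1-ic_3\mu t^3/6)$, using that the difference is $O(\mu t^4e^{-c\mu t^2})$ and that $\Delta^0\preceq\mu\epsilon|t|$;
3. extend the integral to $\mathbb R$, using $\Delta^0\preceq\mu\epsilon t^2$ for $|t|>1$.

On the relevant ranges, $\operatorname{Re}\Delta$ and $\operatorname{Re}\Delta^0$ are $o(\mu t^2)$. Each change therefore alters the integrand by $\preceq\epsilon\mu|t|e^{-c\mu t^2}$, and this bound has integral $O(\epsilon)$ for every $\mu>0$. The same estimate holds for the $\theta$-derivative, since differentiating an exponential only introduces a factor $\preceq1+\mu t^2$.

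The resulting Gaussian integral equals
$$\Psi(\Delta_1,\varsigma)-\Psi\big(0,(\nu_0\mu)^{1/2}\big)-\frac{c_3\mu}{3\varsigma^2}\,\frac{\Delta_1}\varsigma\,\phi\Big(\frac{\Delta_1}\varsigma\Big),\qquad\varsigma^2=\nu_0\mu+\Delta_2.$$
Here $\mu/\varsigma^2-1/\nu_0\preceq\epsilon$. Taylor's theorem gives
$$\Delta_1-m^{1/2}e^\theta b_a\preceq\mu\epsilon^{2p+1},\qquad\varsigma^2-me^{2\theta}\sigma_a^2\preceq\mu\epsilon^{p+1},$$
and all three bounds also hold for the $\theta$-derivatives. These substitutions change $\Delta_1$ and $\varsigma$ by $\preceq\mu^{1/2}\epsilon^{p+1}\le C\epsilon$, and change their ratio by $\preceq\epsilon^{p+1}$. They therefore change the Gaussian integral and its $\theta$-derivative by $\preceq\epsilon$. Multiplying by $m^{-1/2}e^{-\theta}$ completes the proof. ∎

Write the integrand of (2.2) as $\Gamma+(F_a-F_0)$, where $\Gamma=m^{1/2}fH_\eta(\theta+\log mf)+F_0$.

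**Lemma 5.4.** *At a point where $f\ge n^{-6}$, suppose that $|d|\le f/2$ and $d^{(j)}\preceq\delta\langle x\rangle^{-j}f$ for $0\le j\le2p$, where $\delta\le1$. Evaluate $\Gamma,F_a,F_0$ at $f+rd$, with $0\le r\le1$. Then $\sigma_a^2>0$, and for $0\le i,l\le2$,*
$$\partial_\theta^i\partial_r^l\Gamma\preceq m^{1/2}f\delta^l,\qquad\partial_\theta^i\partial_r^l(F_a-F_0)\preceq a\langle x\rangle^{-1}f^{1/2}\delta^l.$$

*Proof.* By (5.1) and (F2), $\sigma\asymp f^{1/2}$ and
$$|z|+|z_a|\preceq\langle x\rangle^{-1}f^{1/2},\qquad|b_a/\sigma-z|+|\sigma_a/\sigma-1|\preceq a\langle x\rangle^{-1}.$$
These upper bounds persist under $\partial_\theta$ and gain a factor $\delta$ under each $\partial_r$. Now
$$F_0=\sigma\{\Psi(z,1)-\Psi(0,1)\},\qquad\Psi(b_a,\sigma_a)-\Psi(b,\sigma)=\sigma\{\Psi(b_a/\sigma,\sigma_a/\sigma)-\Psi(z,1)\}.$$
The function $\Psi(\cdot,1)$ is even, and the derivatives of $\Psi$ of each positive order are bounded on $\mathbb R\times[\frac12,2]$. The chain rule gives $\partial_\theta^i\partial_r^lF_0\preceq f^{3/2}\delta^l$, as well as the second assertion. The other term of $\Gamma$ is handled by (5.5) and the boundedness of $H$. ∎

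Put $\Omega_0=\{f\ge n^{-6}\}$ and $\Omega_1=\Omega_0\cap\{\langle x\rangle f\le2\tau\}$. By (F2), $\Omega_0\subset\{|x|\le Cn^3\}$. Hence
$$\int_{\Omega_0}\langle x\rangle^{-1}dx\preceq1,\qquad\int_{\Omega_1}\big(m^{1/2}f+a\langle x\rangle^{-1}f^{1/2}\big)dx\preceq a^{p+1}.\tag{5.7}$$

**Proof of Theorem 2.1.** By (5.1), $f\le Cn^{-6}$ within distance $h$ of $\Omega_0^c$. Since $\int f^{1/2}\le C$, the set $\Omega_0^c$ contributes $O(m^{1/2}n^{-3})$ to $R_n$. The same bound holds for its contribution to $m^{1/2}\int fH^{(i)}(\theta+\log mf)$, $i=0,1$, and to the analogous integrals with $H_\eta$. Integrating Lemma 5.3 over $\Omega_0$ leaves an error $O(n^{-2})$, plus an error which is $\preceq a^{p+1}$ together with its $\theta$-derivative.

Next we replace $H$ by $H_\eta$. Let $j=\lfloor s/8\rfloor$, so that $\eta^j\le n^{-2}$. Split $\int f\,(H^{(i)}-H_\eta^{(i)})(\theta+\log mf)$, $i=0,1$, using the weights $\chi(4Bf)$ and $1-\chi(4Bf)$. The first part is $O(\eta^j)$, by Lemma 5.2(b) and the vanishing moments of $L$. The second equals
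$$\int H^{(i)}(\theta+\log m+y)\,(q-q*L_\eta)(y)\,dy,\qquad q(y)=e^y\rho(e^y)\{1-\chi(4Be^y)\}.$$
The function $q$ vanishes for $y>0$, and Lemma 5.1 gives $|q^{(j)}(y)|\le Ce^{y/4}$. So this part is also $O(\eta^j)$.

Finally, Lemma 5.4 and (5.7) allow us to shrink the domain from $\Omega_0$ to $\{\langle x\rangle f\ge\tau\}$, at a cost $\preceq a^{p+1}$ in both value and derivative. This proves (2.3), and shows that $R_n-\Lambda_n=O(n^{-1/2})$.

For (2.4), write $y=\theta+\log mf$ and note that $m^{1/2}f\psi_0e^{-y/2}=\Psi(0,\sigma)$. We claim that
$$\int m^{1/2}f\,\big|H_\eta^{(i)}(y)-(-\tfrac12)^i\psi_0e^{-y/2}\big|\,dx=O(n^{-c}),\qquad i=0,1,2.\tag{5.8}$$
Where $y\notin Y$, the integrand is at most $Cf^{1/2}\min\{1,\eta+(mf)^{-1/2}\}$, by (5.4) and the boundedness of $H$. Split at $f=m^{-1/2}$ and apply Lemma 5.1. The region $y\in Y$ contributes $O(m^{-1/2}\ell_n)=O(n^{-c})$, by (5.6) and Lemma 5.1. This proves (5.8).

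The contribution of $F_a-F_0$ to $\Lambda_n^{(i)}$ is $\preceq a$, by Lemma 5.4. The part of $\lambda^{(i)}$ outside the domain of (2.2) is at most $C\int_{f\le\tau}f^{1/2}=O(n^{-c})$. Thus (2.4) holds.

It remains to locate the minimum. By (F2), the characteristic function of $f$ has modulus at least $\frac12$ on a fixed neighbourhood of zero. It follows that $\int|f^{(p)}|\ge c$. So $\int|f^{(p)}|$ and $\int f^{1/2}$ both lie in $[c,C]$. Consequently $|\theta^*|\le C$, and $\lambda,\lambda''\asymp1$ and $|\lambda'''|\le C$ on compact sets. The existence and location of $\theta_n$ now follow from (2.4).

Evaluating the Fourier transform of $E\hat f-f$ at $c\min(1,1/h)$ gives $J(h)\ge c\min(h,1)^p$. For $h\le a$, take $x$ in an interval of length $c$ around a mode, and put $W_0=nh(\hat f-E\hat f)(x)$. Then $EW_0^2\asymp nh$ and $EW_0^4\le C\{nh+(nh)^2\}$. Since
$$E|W_0|\ge(EW_0^2)^{3/2}(EW_0^4)^{-1/2},\qquad E|\hat f-f|\ge\tfrac12E|\hat f-E\hat f|,$$
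we obtain $J(h)\ge c\min\{(nh)^{-1/2},1\}$. Therefore $R_n\ge2\lambda_*$ outside a fixed compact interval. Inside it, (2.3) gives
$$R_n(\theta)-R_n(\theta_n)=\tfrac12\Lambda_n''(\bar\theta;f)(\theta-\theta_n)^2+O\big[a^{1/4}\{(\theta-\theta_n)^2+n^{-1}\}\big]$$
for some $\bar\theta$ between $\theta$ and $\theta_n$. Hence $\inf R_n=R_n(\theta_n)+o(n^{-1})$, and (2.5) and (2.6) follow. ∎

Two more lemmas are needed for Section 3. Let $A_\theta$ be the expression in (3.1), for general $\theta$, with $Q$ replaced by $Q+\phi(0)$. Then $I^*=A_{\theta^*}-\gamma f^{-1/2}$. The function $Q+\phi(0)$ is even and vanishes at zero, and (5.1) gives
$$|z^{(j)}|\le C\langle x\rangle^{-p-j}f^{1/2-(p+j)/s}\qquad(j\le p+1).$$
Therefore
$$|A_\theta|+|DA_\theta|+|\partial_\theta A_\theta|\le C\langle x\rangle^{-2p}f^{1/4}.\tag{5.9}$$
Define
$$I=A_{\theta_n}+m^{1/2}(H_\eta'+H_\eta'')(\theta_n+\log mf),$$
with $I=0$ where $f=0$. If $\theta_n+\log mf\notin Y$, then (5.4) yields both
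$$I-A_{\theta_n}=-\gamma f^{-1/2}\big[1+o(1)+O\{(mf)^{-1/2}\}\big]\quad\text{and}\quad I-A_{\theta_n}=O(m^{3/2}f).\tag{5.10}$$

**Lemma 5.5.** *Relations (3.2) hold, $\int|I-I^*|f\to0$, and*
$$\int\big(I-I^*1\{f>1/m\}\big)^2f\le C_Ke^{2|\theta^*|}s^{-1}w_n\log n+o(\ell_n).$$

*Proof.* The first relation in (3.2) follows from (5.9) and $\int f^{1/2}\le C$. For a small fixed $t$, the variable defining $V_n$ lies at least one below its mean on $\{t<f(X_1)<2t\}$. This event has probability at least $c$, because $|f'|\le C$. So $V_n\ge c$, and hence $V_n\asymp\ell_n$. The second assertion follows from (5.8) and (5.9).

For the third, put $y=\theta_n+\log mf$. By (5.9), (5.10) and the definition of $w_n$, the region $y\notin Y$ contributes at most
$$o(\ell_n)+C\int\min\{(mf)^{-1},(mf)^3\}\,dx\le o(\ell_n)+Cw_n.$$
The region $y\in Y$ contributes at most
$$o(1)+Cw_n+2\int_Ye^{y-\theta_n}H_\eta''(y)^2\rho(e^{y-\theta_n}/m)\,dy.$$
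Now use $\rho(e^{y-\theta_n}/m)\le w_ne^{|y-\theta_n|/2}$, (5.6), and $\log(1/\eta)=20s^{-1}\log n$. For large $n$ the terms $Cw_n$ are absorbed. ∎

**Lemma 5.6.** *Let $d\in C^{2p}(\mathbb R)$ satisfy*
$$|d|\le\tfrac14\max\Big(f,\frac\tau{\langle x\rangle}\Big),\qquad D^jd\preceq\Big(\frac f{n\langle x\rangle}\Big)^{1/2}+\frac1{n\langle x\rangle}\quad(0\le j\le2p).\tag{5.11}$$
*Then $\Lambda_n(\theta;f+d)$ is well defined for $\theta$ in any fixed compact set, and*
$$\Lambda_n^{(i)}(\theta;f+d)-\Lambda_n^{(i)}(\theta;f)\preceq a^{1/2}\quad(i=0,1,2),\qquad\Lambda_n'(\theta_n;f+d)=\int Id+o(n^{-1/2}).$$

*Proof.* Let $\Omega=\{\langle x\rangle f\ge\tau/2\}$, which is contained in $\Omega_0$. The domains of integration for $f$ and for $f+d$ both lie in $\Omega$, and both contain $\Omega\setminus\Omega_1$. On $\Omega$, Lemma 5.4 applies with $\delta=(n\langle x\rangle f)^{-1/2}$. By (5.7), we may replace both domains by $\Omega$ at a cost $\preceq a^{p+1}$.

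The change in the contribution of $F_a-F_0$ is $\preceq an^{-1/2}\int\langle x\rangle^{-3/2}$. The change in that of $\Gamma$ is
$$\preceq\int_\Omega m^{1/2}f\delta\le a^{1/2}\int f^{1/2}.$$
This proves the first assertion.

For the second, expand $\partial_\theta\Gamma$ to first order in $r$. The remainder is $\preceq\int_\Omega m^{1/2}f\delta^2\preceq a^{p+1}$. At $\theta=\theta_n$, the linear term is
$$\int_\Omega\Big[m^{1/2}(H_\eta'+H_\eta'')\,d+\frac\sigma{2f}\{Q(z)+\phi(0)-zQ'(z)\}\,d+\kappa_pe^{p\theta}Q'(z)\,d^{(p)}\Big].$$
Outside $\Omega$, both $d$ and $d^{(p)}$ are $\preceq(n\langle x\rangle)^{-1}$, and their coefficients are $\preceq m^{1/2}\min(1,mf)+f^{1/4}$. So the integral extends to $\{f>0\}$ at a cost $\preceq a^{p+1}$. Integrating the last term by parts $p$ times gives $\int Id$. The boundary terms vanish by the bounds on $z^{(j)}$. Since $\Lambda_n'(\theta_n;f)=0$, the lemma follows. ∎

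**Proof of Theorem 3.1.** (a) Theorem 3.2 of [12] gives $\int(|\check f^{(p)}-f^{(p)}|+|\check f^{1/2}-f^{1/2}|)\to0$ almost surely. Hence $\check\theta\to\theta^*$, and so $\hat\theta\to\theta^*$. Theorem 2.1 of [12], recalled in Section 2, now gives the first limit. Theorem 3.1 of [12] states that $\inf\hat J/\inf J\to1$ almost surely, and its proof shows that $\hat J/J\to1$ almost surely, uniformly on $[n^{-1},n]$. This gives the second limit.

(b) *The preliminary window.* Let $Z_n$ be the integral in the proof of (a). The usual bias and variance bounds, with (5.1) and (F2), give
$$E|\check f^{(p)}-f^{(p)}|\le Ch_1\langle x\rangle^{-1-1/(2B)},$$
$$E|\check f^{1/2}-f^{1/2}|\le(E|\check f-f|)^{1/2}\le C\min\{h_1^{1/2},\langle x\rangle^{-1-1/(2B)}\}.$$
Thus $EZ_n=O(n^{-c})$. Changing one observation changes $Z_n$ by at most $C(h_1/n)^{1/2}$. McDiarmid's inequality [14] therefore gives $P(Z_n>EZ_n+u)\le\exp(-cu^2/h_1)$. With probability $1-O(n^{-3})$ we then have $Z_n\le(\log n)^{-3}$. On this event $|\lambda(\cdot;\check f)-\lambda|\le C(\log n)^{-3}$ on compact sets, and convexity gives
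$$|\check\theta-\theta^*|\le C(\log n)^{-3/2}.\tag{5.12}$$

*The pilot estimator.* On the arsinh scale, $\langle x\rangle\tilde f$ is an ordinary kernel estimator of the density $\langle x\rangle f$. The $s$th derivative of that density is $O(\langle x\rangle)$. By (5.1), its supremum over a window is at most $C\langle x\rangle(f+g^s)$. In particular, the bias of $D^j\tilde f$ is $O(g^{s-j})=O(n^{-30})$ for $j\le2p$.

Apply Bernstein's inequality on a grid of polynomially many points in $|x|\le3n^4$, and interpolate using the smoothness of $L$. With probability $1-O(n^{-3})$, for all such $x$ and all $j\le2p$,
$$|D^j(\tilde f-f)|\le Cg^{-j}\Big\{\Big(\frac{f\log n}{ng\langle x\rangle}\Big)^{1/2}+\frac{\log n}{ng\langle x\rangle}\Big\}.$$
With probability $1-O(n^{-3})$ no observation exceeds $n^4$ in absolute value. Then $\tilde f=0$ for $|x|>3n^4$, and the last bound holds there too, by (F1) and (F2). Hence there is an event $\mathcal A_n$, of probability $1-O(n^{-3})$, on which (5.12) holds and $d=\tilde f-f$ satisfies (5.11).

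*The linear term.* On $\mathcal A_n$, Lemma 5.6 and (2.4) show that $\Lambda_n''(\cdot;\tilde f)=\lambda_*''+o(1)$ throughout the search interval, and that $\Lambda_n'(\theta_n;\tilde f)=O(a^{1/4})$. The minimizer is therefore interior, and
$$\hat\theta-\theta_n=-\frac{1+o(1)}{\lambda_*''}\int I(\tilde f-f)+o(n^{-1/2}).$$
Let $I^g$ be the convolution of $I$ with $L_g$ on the arsinh scale. By (5.5) and (5.9), $\int|I|\preceq m^{3/2}$, so the bias of $\tilde f$ is negligible here. Thus
$$\int I(\tilde f-f)=n^{-1}\sum_{j=1}^n\{I^g(X_j)-EI^g(X_j)\}+o(n^{-1/2}).$$
All the $o$ terms have deterministic bounds. The complement of $\mathcal A_n$ may be ignored, because $\mathcal E_n\le Cm^{1/2}$ and $|I^g|\le Cn^{1/2}$. So (2.5) gives
$$2n\lambda_*\lambda_*''\,\mathcal R_n(\hat h,f)=\{1+o(1)\}\operatorname{var}I^g(X_1)+o(1).\tag{5.13}$$

*The variance.* Put $P=m^{1/2}\min\{mf,(mf)^{-1/2}\}$. Lemma 5.1 gives $\int P^2f\le C\ell_n$. By (5.5) and (5.9), $|DI|\le C+C\eta^{-2}f^{-1/s}P$.

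If $f(x)\ge n^{-2}$, then $f$ varies by a bounded factor over the window of $L_g$ at $x$, and $g\eta^{-2}f^{-1/s}\le n^{-18/s}$. If $f(x)<n^{-2}$, then $f\le Cn^{-2}$ over that window, and $|DI|\le C$ there. In both cases $|I^g-I|=o(1)(1+P)$. Therefore $\int(I^g-I)^2f=o(\ell_n)$. Now (3.3) follows from (5.13), Lemma 5.5 and the triangle inequality for standard deviations. ∎

**Proof of Theorem 3.2.** Here constants may depend on $f$ and on the fixed parameters of the perturbation. Put $\eta_1=a^{1/(8s)}$. Call a sequence of $C^s$ functions $\xi_0$ *admissible* if $\xi_0$ vanishes where $f<c/m$, and
$$E\xi_0(X_1)=O(1),\qquad\operatorname{var}\xi_0(X_1)\ge c\ell_n,\qquad|D^j\xi_0|\le C\eta_1^{-j-1}f^{-1/2-j/s}\quad(0\le j\le s).$$
Let $\xi$ be $\xi_0$ standardized to have mean zero and variance one under $f$, and put $\beta_n=\int I\xi f$. We first show that if $\beta_n\ge c$, then
$$\mathcal M_n\ge\{1+o(1)\}\frac{\beta_n^2}{2n\lambda_*\lambda_*''}.\tag{5.14}$$

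Fix $T$, and for $|v|\le T$ put $f_v=f(1+n^{-1/2}v\xi)$. We have $n^{-1/2}|D^j\xi|\le Ca^{1/4}f^{-j/s}$ for $j\le s$, and $\xi$ is constant where $f<c/m$. Hence $\log(f_v/f)$ and its $D$-derivative are $O(a^{1/4}m^{1/s})$. Leibniz's rule now shows that $f_v\in\mathcal N_n$.

On the support of $\xi_0$ we have $\langle x\rangle\le C\ell_n$, by Lemma 5.1. Everywhere, $|D^jf|\le Cf^{3/4}\le C(f/\langle x\rangle)^{1/2}$ for $j\le2p$. Together these bounds show that $d=f_v-f$ satisfies (5.11). By Lemma 5.6 and Theorem 2.1 for $\mathcal F(s,2B)$, the values of $\lambda_*$ and $\lambda_*''$ for $f_v$ converge to those for $f$, and
$$\theta_n(f_v)=\theta_n-\{v+o(1)\}\frac{\beta_n}{n^{1/2}\lambda_*''}$$
uniformly in $v$.

Given a window $\bar h=ae^{\bar\theta}$, let $\bar v$ be the point of $[-T,T]$ nearest to $-n^{1/2}\lambda_*''(\bar\theta-\theta_n)/\beta_n$. Lemma 5.5 gives $\beta_n^2\le C\ell_n\log n=o(n/\log^2n)$. So (2.5) and (2.6) imply
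$$\mathcal E_n(\bar h,f_v)\ge\frac{\beta_n^2}{2n\lambda_*\lambda_*''}\{(\bar v-v)^2-o(1)\}.$$
The Fisher information about $v$ in the sample is $\int\xi^2f^2/f_v=1+o(1)$. The van Trees inequality [9], with prior density $T^{-1}\cos^2\{\pi v/(2T)\}$, gives
$$\sup_{|v|\le T}E_v(\bar v-v)^2\ge\{1+o(1)+\pi^2/T^2\}^{-1}.$$
Since $T$ is arbitrary, (5.14) follows. It remains to choose $\xi_0$.

*Parts (a) and (b), bounded support.* Now $I^*\in L^2(f)$ and $V_n\to\operatorname{var}I^*(X_1)>0$. Any fixed nonzero $\xi_0\in C_c^\infty(\{f>0\})$ is admissible, and $\beta_n\to\int I^*\xi f$ by Lemma 5.5. Letting $\xi_0$ approach $I^*$ in $L^2(f)$ proves (b), and hence (a).

*Parts (a) and (b), unbounded support.* Now $\ell_n\to\infty$. For a large fixed $M$, take
$$\xi_0=-f^{-1/2}\chi(mf/M),\qquad N_n=\int\chi(mf/M)\,dx.$$
We have $\ell(2M/m)-C\le\operatorname{var}\xi_0(X_1)\le N_n$. By Lemma 5.1, $N_n\ge\ell(2M/m)\ge cM^{-1/2}\ell_n$. It follows that $\xi_0$ is admissible. By (5.9), (5.10) and Lemma 5.5,
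$$\operatorname{cov}\{I(X_1),\xi_0(X_1)\}=\gamma N_n\{1+O(M^{-1/2})+o(1)\}.$$
Therefore
$$\beta_n^2\ge\gamma^2\ell(2M/m)\{1-O(M^{-1/2})-o(1)\},$$
which gives (a). Under the condition in (b), $\ell(2M/m)\sim\ell_n$ and $V_n\sim\gamma^2\ell_n$, so letting $M\to\infty$ gives (b). Light tails imply that condition because, by Lemma 5.1, they imply $\rho(t)/\ell(t)\to0$.

*Part (c).* For polynomial tails, Lemma 5.1 gives $\rho(t)\asymp\ell_n$ when $t\asymp1/m$. Work on the side of $y_1$ supplied by Lemma 5.2(c), and fix a small $c_0>0$. On that side put
$$\Upsilon(y)=|y-y_1|^{-1/2}\,\chi(|y-y_1|/\eta_1)\,\{1-\chi(|y-y_1|/c_0)\},$$
and put $\Upsilon=0$ on the other side. Then $|\Upsilon^{(j)}|\le C\eta_1^{-j-1/2}$. Take $\xi_0=m^{1/2}\Upsilon(\theta_n+\log mf)$. Changing variables gives
$$\int\xi_0f=O(m^{-1/2}\ell_n)=o(1),\qquad\int\xi_0^2f\asymp\ell_n\log n,$$
so $\xi_0$ is admissible. Moreover,
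$$\operatorname{cov}\{I(X_1),\xi_0(X_1)\}=\int(H'+H'')\,(U*L_\eta)\,dy+o(1),$$
where $U(y)=\Upsilon(y)e^{y-\theta_n}\rho(e^{y-\theta_n}/m)$.

By Lemma 5.1, $|U'|\le C\ell_nn^{3/s}$, so $U*L_\eta-U=o(\ell_n)$ uniformly. As $H'+H''$ is locally integrable, we may replace $U*L_\eta$ by $U$ at a cost $o(\ell_n)$. Lemma 5.2(c) then bounds the covariance below by $c\ell_n\log(1/\eta_1)-C\ell_n$. Thus $\beta_n\ge c(\ell_n\log n)^{1/2}$, and (5.14) proves (c). ∎

**Proof of Corollary 3.3.** Let $f_1\in\mathcal N_n$. Its value of $\ell_n$ lies between $\ell(e^{\varepsilon_n}/m)$ and $\ell(e^{-\varepsilon_n}/m)$, where $\varepsilon_n=a^{1/8}$. Both are asymptotic to $\ell_n(f)$, because $\rho\le C\ell$. Part (b) now follows from Theorems 3.1(b) and 3.2(c).

For (a), note that along any sequence $f_1\in\mathcal N_n$ the derivatives of order less than $s$ converge locally uniformly to those of $f$, by the Arzelà–Ascoli theorem. Dominated convergence, using (5.1), (5.9) and (F2), shows that $\theta^*$, $\lambda_*$, $\lambda_*''$ and $V_n-\gamma^2\ell_n$ differ by $o(1)$ between $f_1$ and $f$. Hence $r_n(f_1)/r_n(f)\to1$ uniformly on $\mathcal N_n$.

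For light tails and $t\le m^{-1/2}$, the formula for $\rho$ in Lemma 5.1 gives $\rho_{f_1}(t)\le C\ell_f(t/2)/\log n$ for large $n$. Here $C$ depends only on $f$ and $p$. Therefore
$$\limsup_{n\to\infty}\ \sup_{f_1\in\mathcal N_n}\frac{w_n(f_1)\log n}{V_n(f_1)}\le C(f,K).$$
Part (a) follows from (3.3) and Theorem 3.2(b).

For (c), choose $n_s\uparrow\infty$ so that, for the class $\mathcal F(s,B_s)$, the $o(1)$ term in (3.3) is at most $1/s$ whenever $n\ge n_s$. Put $s_n=\max\{s:n_s\le n\}$. For each $f$ in the statement, the right side of (3.3) is then $O(s_n^{-1/2})$. ∎

## References

[1] von Bahr, B. (1965). On the convergence of moments in the central limit theorem. *Ann. Math. Statist.* **36** 808–818.

[2] Berrett, T. B., and Samworth, R. J. (2023). Efficient functional estimation and the super-oracle phenomenon. *Ann. Statist.* **51** 668–690.

[3] Birgé, L., and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23** 11–29.

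[4] Devroye, L. (1989). The double kernel method in density estimation. *Ann. Inst. H. Poincaré Probab. Statist.* **25** 533–580.

[5] Devroye, L., and Györfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View.* Wiley, New York.

[6] Devroye, L., and Lugosi, G. (1996). A universally acceptable smoothing factor for kernel density estimates. *Ann. Statist.* **24** 2499–2512.

[7] Devroye, L., and Lugosi, G. (1997). Nonasymptotic universal smoothing factors, kernel complexity and Yatracos classes. *Ann. Statist.* **25** 2626–2637.

[8] Fan, J., and Marron, J. S. (1992). Best possible constant for bandwidth selection. *Ann. Statist.* **20** 2057–2070.

[9] Gill, R. D., and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

[10] Hall, P., and Marron, J. S. (1991). Lower bounds for bandwidth selection in density estimation. *Probab. Theory Related Fields* **90** 149–173.

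[11] Hall, P., Sheather, S. J., Jones, M. C., and Marron, J. S. (1991). On optimal data-based bandwidth selection in kernel density estimation. *Biometrika* **78** 263–269.

[12] Hall, P., and Wand, M. P. (1988). Minimizing $L_1$ distance in nonparametric density estimation. *J. Multivariate Anal.* **26** 59–88.

[13] Holmström, L., and Klemelä, J. (1992). Asymptotic bounds for the expected $L^1$ error of a multivariate kernel density estimator. *J. Multivariate Anal.* **42** 245–266.

[14] McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989*, pp. 148–188. Cambridge Univ. Press, Cambridge.

[15] Ray, K., and Schmidt-Hieber, J. (2017). A regularity class for the roots of nonnegative functions. *Ann. Mat. Pura Appl.* **196** 2091–2103.

[16] Stein, E. M. (1993). *Harmonic Analysis.* Princeton Univ. Press, Princeton, NJ.
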